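# Tight Bounds for Repairing WSPT Schedules with Variable Release Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study total weighted flowtime minimization when release dates are decision variables bounded by a common arrival deadline. Mohr, Mejía and Yuraszeck found the weighted shortest processing time (WSPT) order to be nearly optimal in experiments, but showed that it cannot be efficiently repaired into an optimal schedule unless P = NP. We determine how far it can be improved by relocating a few jobs. On a single machine, the worst-case number of relocations needed to come within a factor $1+\varepsilon$ of the optimum is $1/(27\varepsilon^2)+O(1/\varepsilon)$. One relocation lowers the worst-case ratio from $3/2$ to exactly $7/6$. For list scheduling on a fixed number of identical machines, the worst-case ratio converges, as more relocations in the list are allowed, to the ratio of WSPT in the standard problem without a deadline.

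## 1 Introduction

This paper concerns a scheduling problem in which the planner decides when each job arrives, provided that all jobs arrive by a common deadline. The problem was introduced by Mohr, Mejía and Yuraszeck [7]. It models, for example, a warehouse that assigns arrival times to trucks but closes its gate at a fixed hour.

Two findings of [7] point in different directions. The WSPT schedule is usually within a few percent of the optimum, and the local searches in [7] deliberately take small steps because good solutions are expected to lie near it. On the other hand, repairing it to optimality is NP-hard [7, Corollary 2]. We ask how close to the WSPT order a good schedule is guaranteed to lie.

We obtain three results.

- On a single machine, the worst-case number of jobs that must be relocated to reach ratio $1+\varepsilon$ lies between $\frac1{27\varepsilon^2}-\frac1\varepsilon$ and $\frac1{27\varepsilon^2}+\frac3{4\varepsilon}+4$. With one relocation, the worst-case ratio is exactly $7/6$.
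- The mutation operator of [7] has no comparable guarantee. On some single machine instances with $n$ jobs, every solution within $o(n)$ mutations of WSPT is more than 5% above the optimum for large $n$.
- For every fixed number of machines, the worst-case ratio of list scheduling is $3/2$ without relocations. As the number of relocations grows, it converges to the ratio of WSPT for total weighted completion time.

None of the lower bounds needs a complexity assumption.

## 2 Problem Statement

There are $m$ identical machines, a deadline $d\ge0$, and jobs $J=\{1,\dots,n\}$ with processing times $p_j>0$ and weights $w_j>0$. The *density* of job $j$ is $\rho_j=w_j/p_j$. Jobs are numbered so that $\rho_1\ge\dots\ge\rho_n$, and this numbering is the WSPT order. We write $p(X)=\sum_{j\in X}p_j$, and likewise for other quantities.

Consider a non-preemptive schedule with start times $S_j\ge0$ and completion times $C_j$. The best release date of job $j$ is $\min\{S_j,d\}$. The job then *waits* for $u_j=(S_j-d)^+$ time units and has flowtime $F_j=p_j+u_j$. The cost of the schedule is

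$$\phi=\sum_j w_jp_j+\sum_j w_ju_j. \tag{1}$$

Its minimum is denoted by OPT. For $d=0$, this is the standard problem of minimizing $\sum w_jC_j$. The *late part* $\ell_j=\min\{p_j,(C_j-d)^+\}$ is the amount of job $j$ processed after $d$.

We identify a list of the jobs with the schedule in which each job in turn starts on the first free machine. The following standard fact shows that some list is optimal.

**Observation 1.** *If the jobs of a feasible schedule are listed by nondecreasing start time, the resulting list schedule starts no job later.*

Indeed, at most $m-1$ predecessors of $j$ in the list are unfinished at its original start time. By induction, the same holds in the list schedule.

**Definition 1.** A *$k$-repair* is a list obtained from $(1,\dots,n)$ by removing at most $k$ jobs and reinserting them anywhere. Let $R_m(k)$ be the supremum, over all instances with $m$ machines, of the cost of the best $k$-repair divided by OPT. Let $\kappa(\varepsilon)$ be the least $k$ with $R_1(k)\le1+\varepsilon$.

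Our examples contain *grains*, which are jobs with $p_j=w_j=\delta$ for a small $\delta$. Their ties in density are inessential. Multiplying $w_j$ by $1-j\zeta$ makes the WSPT order unique, and the cost of each list is continuous at $\zeta=0$.

## 3 Related Work

For $d=0$, WSPT is optimal on one machine [11]. On parallel machines, Kawaguchi and Kyan [6] proved the tight ratio $(1+\sqrt2)/2$; see [9, 2] for other proofs. Jäger and Skutella [5] showed that the exact ratio on $m$ machines is

$$\alpha_m=1+\frac{\sqrt{(2m-k_m)k_m}-k_m}{2m},$$

where $k_m$ is the integer nearest to $(1-\sqrt2/2)m$. For example, $\alpha_1=1$ and $\alpha_2\approx1.183$.

The second sum in (1) is the total weighted tardiness for the equal-slack due dates $d+p_j$. On one machine, Cheng, Ng, Yuan and Liu [4] proved this problem NP-hard and gave a pseudo-polynomial algorithm and a fully polynomial approximation scheme. Our question concerns the distance of good solutions from WSPT, which these results do not bound. Arkin and Roundy [1] bounded the error of dispatching rules for tardiness with proportional weights in terms of $\sum w_jp_j$. Our ratio $3/2$ is an elementary bound of that kind and serves only as a baseline.

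The number of relocations is known in local search as the insert distance. Balzereit et al. [3] study the complexity of searching such neighborhoods for a problem with setup times. We know of no earlier bounds on the quality of these neighborhoods of WSPT for the present problem.

Several of our tools are borrowed. The quadratic identity behind Lemma 1 goes back to Eastman, Even and Isaacs, and the decomposition into prefixes of unit density is standard; see [5, 9] for both. Fixing a few important items and placing the rest greedily is the idea of Sahni's knapsack scheme [8]. Separating density scales by averaging is used by Skutella and Woeginger [10]. A giant job that should start exactly at the deadline appears in the hardness proof of [7].

## 4 Analysis of the Single Machine Case

Sec. 4.1 provides a formula for comparing two schedules. Sec. 4.2 uses it to bound $\kappa(\varepsilon)$, and Sec. 4.3 treats a single relocation. Sec. 4.4 turns to the mutations of [7]. All schedules in this section are free of idle time.

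### 4.1 Comparing Two Schedules

We compare a schedule $\pi$ with a reference schedule $\pi^*$. The waiting times of $\pi^*$ are denoted by $u_j^*$ and its late parts by $y_j$.

**Lemma 1.** *For every schedule and every $X\subseteq J$,*

$$2\sum_{j\in X}p_ju_j\ \ge\ \ell(X)^2-\sum_{j\in X}\ell_j^2, \tag{2}$$

*with equality if the jobs of $X$ are processed first. Moreover, for every real $\lambda$, we have $\phi(\pi)-\phi(\pi^*)=\sum_j\Delta_j$, where*

$$\Delta_j=\frac\lambda2\,(y_j^2-\ell_j^2)+(w_j-\lambda p_j)(u_j-u_j^*). \tag{3}$$

*Proof.* The waiting time $u_j$ is the sum of the late parts of the jobs before $j$, and $p_ju_j=\ell_ju_j$. This gives (2) and its equality case. For (3), write $w_j=\lambda p_j+(w_j-\lambda p_j)$ and apply the equality with $X=J$ to both schedules. The terms $\ell(J)^2$ and $y(J)^2$ cancel. ∎

### 4.2 The Number of Relocations

The lower bound uses a giant job that should start exactly at $d$. Making room for it at that position requires exchanging two large groups of jobs.

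**Lemma 2.** *For every integer $k\ge0$ and every $G\ge5/3$,*

$$R_1(k)-1\ \ge\ \frac{2G/3-13/18}{3G^2+G/3+k+2}.$$

*Proof.* Let $d=k+1$ and take the following jobs, in WSPT order:

- a giant with $p_1=G$ and $w_1=3G$;
- grains of total length $1/3$, with $Gk\delta\le1/3$;
- $k+1$ unit jobs with $p_j=w_j=1$.

Let $\pi^*$ process the unit jobs, then the giant, then the grains. Its cost is at most $3G^2+G/3+k+2$. Every schedule has $\ell(J)=G+1/3$, and (3) with $\lambda=1$ gives

$$\phi(\pi)-\phi(\pi^*)\ \ge\ \frac12\Big(G^2-\sum_j\ell_j^2\Big)+2Gu_1 .$$

We show that the right-hand side is at least $2G/3-13/18$ for every $k$-repair $\pi$.

Suppose first that some unit job follows the giant. The giant then starts by time $d-2/3$, so $\ell_1\le G-2/3$. All other late parts are at most 1. Since $G-2/3\ge1$,

$$\sum_j\ell_j^2\le \ell_1^2+(G+1/3-\ell_1)\le(G-2/3)^2+1,$$

which gives the claim.

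Otherwise all unit jobs precede the giant. At least one of them was not relocated, and it follows every grain that was not relocated. Hence $u_1\ge1/3-k\delta$. Also $\ell_1=G$, so $\sum_j\ell_j^2\le G^2+1/9$. The right-hand side is thus at least $2G/3-2Gk\delta-1/18\ge2G/3-13/18$. ∎

For the upper bound, we let a few jobs stay on the side of the deadline where an optimal schedule puts them. All other jobs follow the WSPT order, and one of them, the *cut job*, may fit only partly before the deadline. We try it on both sides. If both choices are expensive, then many jobs have a large value of $w_jp_j$, and the optimum is large as well.

**Lemma 3.** *Let $\varepsilon>0$, $N=\lceil\frac1{27\varepsilon^2}+\frac1{2\varepsilon}\rceil$ and $N'=\lceil\frac1{4\varepsilon}\rceil+1$. Every single machine instance has an $(N+N'+1)$-repair of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Assume $p(J)>d$ and $n>N+1$, as the claim is trivial otherwise. Write an optimal schedule as $\pi^*=(E,s,T)$, where $s$ is the job with $S_s^*\le d<C_s^*$. By Smith's rule [11], we may take $T$ in WSPT order. We have $y_j=0$ on $E$, $y_j=p_j$ on $T$, and $u_s^*=0$.

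*The cut job.* Let $H$ consist of $N$ jobs other than $s$ with the largest values of $w_jp_j$. Call the jobs outside $H\cup\{s\}$ *light*. For a light job $c$, define three sets:

- $K_c$ contains the $N'$ longest light jobs $j<c$ of $T$, or all of them if there are fewer;
- $A_c$ contains the other light jobs $j<c$ of $T$;
- $B_c$ contains the light jobs $j\ge c$ of $E$.

Put $g_c=p(B_c)-p(A_c)$. For the first light job $g_c\ge0$, and for the last one $g_c\le p_c$. Passing from $c$ to the next light job lowers this quantity by at most $p_c$. Indeed, either $c$ leaves the set $B$, or it joins $A\cup K$ while $p(K)$ does not decrease.

Fix the last light job $c$ with $g_c\ge0$, and drop the subscript from $K,A,B,g$. Then $0\le g\le p_c$. Set

$$h=p_c-g,\qquad\lambda=\rho_c,\qquad\eta=w_cp_c=\lambda p_c^2,\qquad\Lambda=\frac\lambda2\sum_{j\in A}p_j^2 .$$

We use (3) with this $\lambda$, so the second term of $\Delta_c$ vanishes.

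*The first candidate.* Let $\pi^-=(E',D,c,Z)$, where

- $E'=(E\setminus B)\cup A$, in WSPT order;
- $D$ consists of $s$, followed by the jobs $j<c$ of $T\setminus A$ in WSPT order;
- $Z$ consists of the jobs $j>c$ of $B\cup T$, in WSPT order.

The light jobs outside $K$ appear in WSPT order, so $\pi^-$ is an $(N+N'+1)$-repair. Since $p(E')=p(E)-g$, all jobs of $E'$ finish by $d$, and every job of $D$ starts at least $g$ earlier than in $\pi^*$. Job $c$ finishes at $d+y(D)+h$.

The jobs of $E\setminus B$ have $\Delta_j=0$. Those of $A$ have density at least $\lambda$ and contribute at most $\Lambda$ in total.

The block $Z$ starts after $d$, so by Smith's rule reordering it cannot lower the cost. For the estimate, put $Z\cap B$ before $Z\cap T$. The jobs of $Z\cap T$ then run exactly as in $\pi^*$. The jobs of $Z\cap B$ have $y_j=u_j^*=0$ and density at most $\lambda$. Hence $Z$ contributes at most 0.

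It remains to bound the contribution of $D\cup\{c\}$. The second term of (3) is nonpositive on $D$, because $s$ does not wait and the other jobs have density at least $\lambda$.

If $c$ starts by time $d$, then $\ell_c\ge y(D)$, and the contribution is at most $\lambda y_c^2/2\le\eta/2$. In this case (6) below holds with $M=0$, and references to the job $f$ can be ignored.

Otherwise let $f\in D$ be the job with $S_f\le d<C_f$ in $\pi^-$. Let $v$ be the sum of $y_j$ over the jobs of $D$ before $f$. Then $C_f=d-g+v+y_f$. Moreover $v\le g$, since $v=0$ if $f=s$, and $S_f=d-g+v$ otherwise.

The jobs of $D$ before $f$ contribute at most $\lambda v^2/2\le\eta/2$. Job $f$ has $\ell_f=y_f-(g-v)$ and contributes at most $\lambda y_fg$. The remaining jobs of $D\cup\{c\}$ have $\ell_j=p_j\ge y_j$. Therefore

$$\phi(\pi^-)-\phi(\pi^*)\le\Lambda+\eta/2+\lambda y_f\,g. \tag{4}$$

*The second candidate.* Obtain $\pi^+$ from $\pi^-$ by moving $c$ directly before $f$. Since $D\subseteq H\cup K\cup\{s\}$, this is again an $(N+N'+1)$-repair. The estimates for $E'$ and $Z$ are unchanged.

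If $f\ne s$, then now $\ell_c=v+h$, and if $f=s$, then $v=0$. In both cases $\ell_c\ge v$. Thus $c$ and the jobs of $D$ before $f$ together contribute at most $\eta/2$.

Each job $j$ of $D$ from $f$ onwards starts at most $h$ later than in $\pi^*$. We claim that $\Delta_j\le h(w_j-\lambda y_j)$. For $j\ne s$, this follows from $\ell_j=y_j=p_j$ and $w_j\ge\lambda p_j$. For $j=s$, we have $\ell_s+u_s=y_s+h$ and $\ell_s\ge y_s$, so

$$\Delta_s\le-\lambda y_s(\ell_s-y_s)+(w_s-\lambda y_s)u_s=w_su_s-\lambda y_sh\le h(w_s-\lambda y_s).$$

If $W$ is the total weight of the jobs of $D$ from $f$ onwards, we obtain

$$\phi(\pi^+)-\phi(\pi^*)\le\Lambda+\eta/2+(W-\lambda y_f)\,h. \tag{5}$$

*The better candidate.* Put $M=y_fW$ and $\theta=\lambda y_f/W$. If $\theta\ge1$, the last term of (5) is nonpositive. Otherwise, average (4) and (5) with weights $1-\theta$ and $\theta$. Their last terms average to

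$$\theta(1-\theta)Wp_c=\sqrt\theta\,(1-\theta)\sqrt{\eta M}\le\frac2{\sqrt{27}}\sqrt{\eta M}\le\varepsilon M+\frac\eta{27\varepsilon}.$$

By the choice of $N$, the better candidate $\pi$ satisfies

$$\phi(\pi)-\phi(\pi^*)\le\varepsilon M+\varepsilon N\eta+\Lambda. \tag{6}$$

*Charging the loss.* Write

$$\phi(\pi^*)=\sum_jw_jp_j+\sum_{i\text{ before }j\text{ in }\pi^*}y_iw_j,$$

and consider three disjoint groups of terms.

1. The term $w_fp_f$ and the terms with $i=f$ sum to at least $M$.
2. The terms $w_jp_j$ with $j\in(H\cup\{c\})\setminus\{f\}$ sum to at least $N\eta$.
3. Suppose $A\ne\emptyset$; otherwise $\Lambda=0$. Then $K'=K\setminus\{f\}$ has at least $N'-1$ jobs, each at least as long as any job of $A$. The terms with all indices in $K'\cup A$ sum to at least
$$\frac\lambda2\big(p(K')+p(A)\big)^2\ge2\lambda\,p(K')\,p(A)\ge4(N'-1)\Lambda\ge\Lambda/\varepsilon .$$

Hence the right-hand side of (6) is at most $\varepsilon\phi(\pi^*)$. ∎

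The two lemmas combine to give our main result.

**Theorem 1.** *On a single machine, for every $\varepsilon>0$,*

$$\frac1{27\varepsilon^2}-\frac1\varepsilon\ \le\ \kappa(\varepsilon)\ \le\ \frac1{27\varepsilon^2}+\frac3{4\varepsilon}+4 .$$

*Consequently, $R_1(k)=1+1/\sqrt{27k}+O(1/k)$ as $k\to\infty$.*

*Proof.* The upper bound is Lemma 3. The lower bound is trivial for $\varepsilon\ge1/27$. For smaller $\varepsilon$, apply Lemma 2 with $G=1/(9\varepsilon)$. Then $R_1(k)\le1+\varepsilon$ forces

$$k\ge\frac1{27\varepsilon^2}-\frac{41}{54\varepsilon}-2\ge\frac1{27\varepsilon^2}-\frac1\varepsilon .$$

Solving both bounds for $\varepsilon$ gives the last claim. ∎

For example, the number of relocations needed to guarantee a gap of 1% lies between 271 and 449, however many jobs the instances have.

The proof of Lemma 3 works for any reference schedule whose block $T$ is in WSPT order. We may therefore apply it to the output of the approximation scheme of [4], after sorting that block. This finds a repair of the stated size and of cost at most $(1+\varepsilon)(1+\varepsilon')\mathrm{OPT}$, in time polynomial in the input size and $1/\varepsilon'$.

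### 4.3 The Effect of One Relocation

For $k=1$, it suffices to examine $n$ lists. Let $\tau_c$ be obtained from the WSPT order by moving a longest job among $1,\dots,c$ to position $c$, and let $\tau_0=\tau_1$.

**Theorem 2.** *On a single machine, the best of $\tau_1,\dots,\tau_n$ costs at most $\frac76\mathrm{OPT}$, and $R_1(1)=7/6$.*

*Proof.* *Lower bound.* Take two unit jobs followed by grains of total length 2, and let $d=2$. Processing the grains first costs $3+2\delta$. In every 1-repair, some unit job is in one of the first two positions and finishes by $d$. Thus $\sum_j\ell_j^2\le1+2\delta$ and $\ell(J)=2$. By (2), the cost is at least $7/2-\delta$. Let $\delta\to0$.

*Upper bound.* Let $\pi^*$ be optimal, and put $\Phi_t=\sum_{j\le t}p_j(p_j+u_j)$. With $\rho_{n+1}=0$, we have $\phi=\sum_t(\rho_t-\rho_{t+1})\Phi_t$. It thus suffices to choose one of the lists at random so that $\mathbb E\,\Phi_t\le\frac76\Phi_t^*$ for every $t$.

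Let $P_t=p_1+\dots+p_t$, and let $c$ be the smallest index with $P_c-d>\max_{j\le c}y_j$. If there is none, no job waits in $\tau_n$ and we are done. Otherwise, by minimality, no job $j<c$ waits in $\tau_{c-1}$.

Since $\sum_{j\le c}y_j\ge P_c-d>0$, we can scale time so that $\max_{j\le c}y_j=1$. Put $p=p_c$, $h=P_c-d-1>0$ and $g=p-h$. Minimality of $c$ gives $g\ge0$.

Consider $\tau_{c-1}$ or $\tau_c$, and let $t\ge c$. The jobs $1,\dots,t$ come first, and their late parts sum to $P_t-d\le\sum_{j\le t}y_j$. Also $\ell_j=p_j\ge y_j$ for $j>c$. By (2),

$$2(\Phi_t-\Phi_t^*)\le\sum_{j\le c}(y_j^2-\ell_j^2),\qquad 2\Phi_t^*\ge2\Phi_c^*\ge\Big(\sum_{j\le c}y_j\Big)^2+\sum_{j\le c}(2p_j^2-y_j^2).$$

All $t\ge c$ are therefore settled by the inequality

$$\Psi:=7\sum_{j\le c}y_j^2-\Big(\sum_{j\le c}y_j\Big)^2-2\sum_{j\le c}p_j^2\ \le\ 6\,\mathbb E\sum_{j\le c}\ell_j^2. \tag{7}$$

*Case $p\ge1$.* Choose $\tau_{c-1}$, which settles all $t<c$ and has $\ell_c\ge1$. Since $p_j\ge y_j$, we have $\Psi\le5\sum y_j^2-(\sum y_j)^2$. This expression is convex in each $y_j\in[0,1]$, so it is at most $5b-b^2$ for some integer $b$. Hence $\Psi\le6$, and (7) holds.

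*Case $p<1$.* Now $y_j=1$ for some $j<c$. Keep this variable fixed, use $p_j\ge y_j$ only for $j<c$, and apply convexity with $y_c\in[0,p]$. For some integer $b\ge1$,

$$\Psi\le5b-b^2+\max\{-2p^2,\ 4p^2-2bp\}\le6-\min\{2p^2,\ 4p(1-p)\}. \tag{8}$$

Choose $\tau_c$ with probability $q=\min\{1,1/(6h)\}$, and $\tau_{c-1}$ otherwise. In both lists the relocated job has length at least 1. In $\tau_c$, it is the only job among $1,\dots,c$ that can wait, and it waits at most $h$. Thus $\Phi_t(\tau_c)\le(1+h)\Phi_t^*$ for $t<c$, and $qh\le1/6$ settles these $t$.

In $\tau_c$, the relocated job and job $c$ have late parts summing to $1+h$, and the former is at least 1. So $\sum_{j\le c}\ell_j^2\ge1+h^2$. In $\tau_{c-1}$, this sum is $(1-g)^2+p^2=1+h^2-2g(1-p)$. By (8), inequality (7) follows from

$$2(1-q)\,g(1-p)\le h^2+\min\{p^2/3,\ 2p(1-p)/3\}.$$

This is trivial for $h\le1/6$. For $h>1/6$, the inequality $(3h-1)^2\ge0$ gives $1-q\le3h/2$, so the left-hand side is at most $3hg(1-p)$. On the one hand,

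$$3hg(1-p)\le3hg-gp/2\le h^2+p^2/3,$$

where the last step is equivalent to $5g^2-11gh+8h^2\ge0$. On the other hand, $g(1-p)\le p(1-p)\le1/4$ gives

$$3hg(1-p)\le h^2+\tfrac94g^2(1-p)^2\le h^2+\tfrac9{16}p(1-p).$$

Since $9/16<2/3$, the proof is complete. ∎

### 4.4 A Barrier for Priority-Bit Mutations

The local searches of [7] give each job a priority bit, and jobs whose bit is set start before $d$. On one machine, a mutation clears one bit and may then set several others. The next result shows that no bounded number of such moves gives a guarantee like Theorem 1.

**Theorem 3.** *For every $n\ge4$, there is a single machine instance with $n$ jobs and the following property. If a schedule starts before $d$ all but at most $k$ of the jobs that WSPT starts before $d$, then its ratio to the optimum is at least*

$$\frac{72-9k\delta}{68.5+\delta},\qquad\text{where }\delta=\frac1{n-3}.$$

*For $k=o(n)$, this tends to $144/137>1.05$.*

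*Proof.* Let $d=6$. Take one job with $(p,w)=(5,9)$, then $n-3$ grains of total length 1, then two jobs with $(p,w)=(3,3)$. We have $\sum w_jp_j=63+\delta$, and WSPT starts all grains before $d$. Processing the two jobs of length 3, then the job of length 5, then the grains costs at most $68.5+\delta$.

In a schedule as in the statement, grains of total length at least $1-k\delta$ start before $d$. The last of the three large jobs cannot start before $d$, so it follows these grains. If it has weight 9, it waits at least $1-k\delta$. If it has weight 3, it waits at least $3-k\delta$. Either way, the cost is at least $72-9k\delta$. ∎

As printed, the iterative local search of [7, Algorithm 1] begins every round at its initial solution. If that solution is WSPT and the walk lengths are fixed, it stays more than 5% above the optimum on large instances of this family, whatever its time limit.

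## 5 Analysis of the Parallel Machine Case

We first bound the cost of sorting the short jobs of an arbitrary schedule. This yields the baseline $3/2$ and is the main tool for finding the limit of $R_m(k)$.

**Lemma 4.** *Let $\sigma$ be a feasible schedule with makespan $C$ and late parts $\ell_j$, and let $z>0$. Call a job long if $p_j>z$, and short otherwise. There is a feasible schedule $\sigma'$ with makespan at most $C+z$ that starts the short jobs in WSPT order and satisfies*

$$\phi(\sigma')\le\phi(\sigma)+z\sum_{j\text{ long}}w_j+\frac12\sum_{j\text{ short}}\rho_j\ell_j^2 .$$

*Proof.* Long jobs keep their machines and their order. A free machine starts its next long job if that job's start time in $\sigma$ has been reached. Otherwise it starts the next short job in WSPT order, or idles if none is left. By induction along each machine, every long job is delayed by an amount in $[0,z]$.

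Let $x_j(t)$ be the remaining processing time of job $j$ in $\sigma$ at time $t$. Suppose that some short job starts after $t$ in $\sigma'$. Then $\sigma'$ has kept all machines busy until $t$ and has spent no more time on long jobs than $\sigma$. The short jobs starting after $t$ therefore have total length at most $\sum_{j\text{ short}}x_j(t)$. They are the short jobs of lowest density, so their weight is at most $\sum_{j\text{ short}}\rho_jx_j(t)$.

Taking $t=C$ shows that no short job starts after $C$, which gives the makespan bound. Integrating over $t\ge d$ gives the cost bound, since $\int_d^\infty x_j(t)\,dt=p_ju_j+\ell_j^2/2$. ∎

**Corollary 1.** *$R_m(0)=3/2$ for every $m$.*

*Proof.* Apply Lemma 4 to an optimal schedule, with all jobs short. By Observation 1, WSPT costs at most $\mathrm{OPT}+\frac12\sum w_jp_j\le\frac32\mathrm{OPT}$.

For tightness, take $m$ unit jobs followed by grains of total length $m$, and let $d=1$. As $\delta\to0$, the cost of WSPT tends to $3m/2$. The cost of processing the grains first tends to $m$. ∎

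On several machines, WSPT can lose a constant factor at each of arbitrarily many time scales, and few relocations cannot repair them all. The additional loss caused by the deadline, however, can be confined to a bounded range of scales.

**Theorem 4.** *For every fixed $m$, we have $R_m(k)\ge\alpha_m$ for all $k$, and $\lim_{k\to\infty}R_m(k)=\alpha_m$.*

*Proof.* *Lower bound.* Take an instance with $d=0$, optimum 1 and WSPT cost $\alpha$. Form the union of $t$ copies, where copy $i$ has its processing times multiplied by $\beta^i$ and its weights by $\beta^{-i}$. For large $\beta$, the WSPT order goes through the copies one after another. Concatenating optimal schedules of the copies costs $t+o(1)$ as $\beta\to\infty$.

A $k$-repair leaves at least $t-k$ copies untouched. The jobs of such a copy start in WSPT order, so by Observation 1 they cost at least $\alpha$. Hence $R_m(k)\ge\alpha(t-k)/t$. Let $t\to\infty$ and $\alpha\to\alpha_m$.

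*Upper bound.* For $d=0$ no repair is needed, so let $d>0$. Fix $\gamma\in(0,1)$ and an optimal list schedule $\pi^*$, and scale the weights so that $\mathrm{OPT}=1$. We construct a repair of cost at most $\alpha_m+O(\gamma)$ with at most $e^{4/\gamma}/\gamma$ relocations. Hidden constants depend only on $m$.

*Choosing two scales.* Let $U(z)$ be the weight of the jobs with $F_j^*>z$, so that $\int_0^\infty U(z)\,dz=1$. Call a job *$z$-thin* if $\rho_j\le\gamma/z^2$. Let $V(z)$ be the largest amount of time that one machine of $\pi^*$ spends on $z$-thin jobs before $d$.

The function $V$ is nonincreasing and bounded, and it is a positive constant near 0. So there is a $z_0>0$ with $V(z)\ge2mz$ for $z<z_0$ and $V(z)<2mz$ for $z>z_0$. Since $\int U=1$, we can choose $a\in(z_0e^{-1/\gamma},z_0)$ and $b\in(z_0,z_0e^{1/\gamma})$ with

$$aU(a)\le\gamma,\qquad bU(b)\le\gamma .$$

*Moving dense jobs before the deadline.* Let $X$ be the set of jobs that are not $a$-thin and satisfy $F_j^*\le a$ and $C_j^*>d$. They run within $[d-a,d+a]$, so $p(X)\le2ma$.

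Remove $X$ from the schedule and choose a machine attaining $V(a)\ge2ma$. On this machine, process first $X$, then its own jobs that finished by $d$ and are not $a$-thin, and then its other jobs in their old order. The first two groups finish by $d$, and no waiting time grows by more than $2ma$.

Now every job with $F_j^*\le a$ either finishes by $d$, or is $a$-thin and finishes by $d+(2m+1)a$. The new late parts therefore satisfy

$$\sum_j\rho_j\ell_j\le U(a)+\frac\gamma{a^2}\,m(2m+1)a=O(\gamma/a). \tag{9}$$

A waiting job has $w_j=\rho_j\ell_j$. So the cost increases of the individual jobs sum to $O(\gamma)$.

*Sorting the jobs that are not $b$-thin.* Let $J_0$ be the set of $b$-thin jobs, which is a suffix of the WSPT order. Delete these jobs and remove idle time. Among the remaining jobs, those with $F_j^*>b$ have total length at most $U(b)b^2/\gamma\le b$. The others finished by $d+b+2ma$. The makespan is thus at most $d+2b+2ma$.

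Apply Lemma 4 with $z=a$. The long jobs have weight at most $U(a)$, and (9) gives $\sum_{j\text{ short}}\rho_j\ell_j^2=O(\gamma)$. We obtain a schedule of $J\setminus J_0$ that ends by $d+(2m+3)b$ and costs at most

$$\sum_{j\notin J_0}w_jF_j^*+O(\gamma).$$

Each of its long jobs has $w_jp_j>\gamma a^2/b^2>\gamma e^{-4/\gamma}$, so there are at most $e^{4/\gamma}/\gamma$ of them.

*Appending the $b$-thin jobs.* Start the WSPT list schedule of $J_0$ at time $d+(2m+3)b$. To bound its cost, keep only $J_0$ in $\pi^*$ and remove idle time. Since $V(b)<2mb$, each job $j\in J_0$ then finishes by time $F_j^*+2mb$. By the definition of $\alpha_m$, the appended jobs cost at most

$$\alpha_m\sum_{j\in J_0}w_j(F_j^*+2mb)+(2m+3)\,b\,w(J_0).$$

The jobs of $J_0$ with $F_j^*\le b$ finish by $d+b$ in $\pi^*$, so their total length is at most $m(V(b)+b)$. Hence $w(J_0)\le U(b)+m(2m+1)\gamma/b=O(\gamma/b)$.

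The combined schedule costs at most $\alpha_m+O(\gamma)$. Apart from the long jobs outside $J_0$, it starts all jobs in WSPT order. Observation 1 turns it into the required repair. ∎

## 6 Conclusion

We have determined how far a few relocations can improve WSPT under a common arrival deadline. On one machine, $1/(27\varepsilon^2)+O(1/\varepsilon)$ relocations are necessary and sufficient in the worst case for ratio $1+\varepsilon$, and one relocation achieves exactly $7/6$. The expectation in [7] that good schedules lie near WSPT is thus correct on one machine when distance counts relocations. It fails in the worst case when distance counts priority-bit mutations. On $m$ machines, the limit of bounded repair is the classical ratio $\alpha_m$.

The exact values of $R_1(k)$ for $k\ge2$ remain open. So does the rate of convergence in Theorem 4 for $m\ge2$, where our bound on the number of relocations is exponential in the inverse accuracy.
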